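# How Many Environment Assistants Does Invariant Graph Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When environment labels are missing, a common remedy is to train an assistant model and regroup the data by its mistakes. We determine how far this idea extends on graphs with a binary label and $m+1$ conditionally independent pieces, one invariant and $m$ spurious. Data are infinite, models are unrestricted, and the spurious pieces are uninformative at test time. We allow any sequence of finite-valued models whose objectives depend only on the joint law of the label and the model outputs.

Suppose that the spurious log-odds are drawn independently and uniformly from $[\lambda,2\lambda]$, and that the models output $b$ bits in total. Then some optimal solution improves on the test accuracy of empirical risk minimization (ERM) by at most $O(m^{-4/5}+2^{-(m-b)/4})$ in expectation. This holds even if the objectives are designed with knowledge of the invariant piece. For reweighting methods, it holds for every optimal solution. Conversely, $m$ assistants with instance-dependent weights recover the invariant predictor exactly, unless its log-odds is a signed subset sum of the spurious ones. For pieces of comparable strength, the threshold in this model is therefore $m+O(1)$ bits.

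## 1 Introduction

Invariant graph learning looks for a subgraph whose relation to the label survives a change of environment. Without environment labels, this subgraph cannot be identified in general [2]. Chen et al. [1] study the problem on *two-piece graphs*, which contain one invariant and one spurious motif. They introduce two assumptions, variation sufficiency and variation consistency, and a method called GALA. It trains an ERM *assistant*, splits the graphs by whether the assistant is correct, and extracts a subgraph on which the two parts agree. They suggest better assistants and uncertainty-based partitions as future work.

There are many ways to strengthen this recipe. One can change the loss, partition more finely, train further assistants on the mistakes of earlier ones, or tune everything on out-of-distribution (OOD) validation data. Non-identifiability says little about these options, since it disappears once prior knowledge or validation data single out the invariant piece. This leads to our question:

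> *If identifiability is no obstacle, how much spurious structure can a given number of assistants remove?*

For graphs with $m$ spurious pieces of random strength, the answer is essentially all or nothing. With $m-\omega(1)$ binary assistants, no objective based on labels and model outputs can guarantee a non-vanishing gain over ERM. With $m$ suitably tuned assistants, plain reweighting recovers the invariant predictor.

The reason is that the ERM logit is a sufficient statistic for the label, and it remains sufficient after the data are regrouped by functions of that logit and the label. Each binary assistant can roughly double the resolution at which the logit is read. The logit takes $2^{m+1}$ values, and until these are nearly resolved, its sign is almost the best available guess of the invariant piece.

Our contributions, all for infinite data and unrestricted models, are as follows.

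- We prove the lower bound for every objective that depends only on labels and finite-valued model outputs (Theorem 3.3). It applies to the objective of GALA (Corollary 3.5).
- We match it up to an additive constant, and find the exact condition under which some number of learned assistants suffices (Theorem 4.2). For $m=1$, this condition is variation consistency.
- We also treat an ideal assistant that sees only the spurious pieces. For comparable random strengths and a downstream pipeline of bounded size, $\Theta(\sqrt m)$ confidence levels are necessary and sufficient (Theorem 3.4 and Proposition 4.3).

## 2 Background and Preliminaries

**OOD generalization on multi-piece graphs.** We extend the two-piece graphs of [1, Definition 3.1], which are the case $m=1$.

**Definition 2.1 (Multi-piece graphs).** An environment has parameters $\alpha,\beta_1,\dots,\beta_m$ and generates $(G,Y)$ in three steps.

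(a) The label $Y$ is uniform on $\{\pm1\}$.

(b) Given $Y$, the bits $C,S_1,\dots,S_m\in\{\pm1\}$ are independent, with $P(C\ne Y\mid Y)=\alpha$ and $P(S_i\ne Y\mid Y)=\beta_i$.

(c) Each bit selects one of two motifs. The motifs are attached to a fixed base graph so that $G$ is an injective function of the bits.

Only the $\beta_i$ change across environments. The pooled training law $P$ has the same form, with $\alpha,\beta_i\in(0,\frac12)$. Write

$$w_c=\log\frac{1-\alpha}{\alpha},\qquad w_i=\log\frac{1-\beta_i}{\beta_i},\qquad W=\sum_{i=1}^m w_iS_i,\qquad \sigma^2=\sum_{i=1}^m w_i^2 .$$

By Bayes' rule, $P(Y=1\mid G)=\eta(L)$, where $\eta(l)=1/(1+e^{-l})$ and

$$L=w_cC+W$$

is the *ERM logit*. Population ERM predicts $\operatorname{sign}L$.

This training law is compatible with the assumptions of [1]. Mix $2m$ environments equally, each replacing a single $\beta_i$ by $\beta_i+\nu$ or $\beta_i-\nu$. The mixture is $P$, because the law is affine in each $\beta_i$. Every spurious piece changes its relation to $Y$, which gives variation sufficiency. For all but finitely many $w_c$, the entropy $H(C\mid Y)$ differs from $H(S_1,\dots,S_m\mid Y)$ and from every $H(S_i\mid Y)$. For small $\nu$, these differences keep their signs in all environments, which gives variation consistency.

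As in the synthetic experiments of [1], the spurious pieces are uninformative under the test law $P_{\rm te}$, so all $\beta_i=\frac12$ there. The test accuracy of a possibly randomized predictor $f(G)\in\{\pm1\}$ is

$$\tfrac12+\left(\tfrac12-\alpha\right)\rho(f),\qquad \rho(f):=P_{\rm te}(f=1\mid C=1)-P_{\rm te}(f=1\mid C=-1).$$

Thus $\rho=0$ is chance level, and only the invariant predictor $f=C$ has $\rho=1$.

**Learning with assistants.** The next definition leaves the choice of loss completely open.

**Definition 2.2 (Assistant pipeline).** A pipeline has stages $t=1,\dots,T$. Stage $t$ has an alphabet of finite size $q_t$ and an objective $\Psi_t$.

(a) A *model* at stage $t$ is any Markov kernel that produces an output $h_t$ from $G$ and the earlier outputs $h_{<t}$.

(b) The objective $\Psi_t$ is any function of the training law of $(Y,h_1,\dots,h_t)$, with values in a totally ordered set. We assume that its minimum over models is attained, whatever the earlier models are.

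(c) A *solution* is a sequence of models, each minimizing its objective given the earlier ones.

(d) A *read-out* is any $\{\pm1\}$-valued function of the *transcript* $(h_1,\dots,h_T)$.

The *budget* of the pipeline is $\log_2Q$ bits, where $Q=\prod_tq_t$.

Ordered values allow constraints and lexicographic objectives. Contrastive losses, invariance penalties and worst-group risks are all allowed, provided that their groups are formed from labels and earlier outputs. The objectives and the read-out may be chosen with full knowledge of the instance.

A *reweighting pipeline* is the special case in which $h_t\in\{\pm1\}$ and

$$\Psi_t=\mathbb E\big[\omega_t(Y,h_{<t})\,\mathbf 1\{h_t\ne Y\}\big]$$

for positive weights $\omega_t$. With $n$ assistants and one final classifier, its budget is $n+1$. Upweighting the mistakes of one ERM model [3] is the case $n=1$.

**Invariant learning without environment labels.** Splitting data by a reference model underlies [1, 3, 4, 5], and the split is iterated in [6]. Li et al. [9] observe empirically that multiple shortcuts are hard to remove together. Zhou et al. [8] show that worst-group training can fail on imperfect partitions.

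The closest work is that of Chen, Xiong, Ma and Lan [7]. They show that two spurious features can defeat the majority/minority split of [5]. They also prove that fine enough stratification of a spurious-only reference model works. Their counterexample concerns one split and one family of objectives. Our bounds cover all objectives in Definition 2.2 and all numbers of rounds, and they determine how many strata are needed. The lower bounds of [10, 11] concern labeled environments, and limit respectively their number and, conditionally, the running time. The impossibility results of [1, 2] rest on non-identifiability, which we do not use.

## 3 Pitfalls of Environment Assistants

Throughout, $K$ denotes an absolute constant that may change from line to line, and $N$ is a standard normal variable. By *random strengths* we mean that $w_1,\dots,w_m$ are independent and uniform on $[\lambda,2\lambda]$. The scale $\lambda>0$ is arbitrary and may depend on $m$.

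### 3.1 Pitfalls of learned assistants

We say that an output *has $k$ cuts* if there is a set $D\subset\mathbb R$ of at most $k$ points with the following property. For each interval of $\mathbb R\setminus D$, the output takes one fixed value on all graphs whose logit lies in that interval. Nothing is required when $L\in D$.

**Proposition 3.1.** *Every pipeline has a solution whose transcript depends on $G$ only through $L$ and has $2(Q-1)$ cuts. In a reweighting pipeline, the transcript of every solution has $Q-1$ cuts.*

The proof is given in Appendix B.1. Its main step is a finite version of the laminar partitions found in information design [12], and is related to likelihood-ratio quantization [13]. We prove it directly, since we need both atoms and an explicit count.

We next ask what a bounded number of cuts can reveal. Define

$$\Delta_k=\sup_J\big|P_{\rm te}(W\in J)-\Pr(\sigma N\in J)\big|,$$

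where $J$ ranges over unions of at most $k$ intervals, and single points count as intervals. This quantity depends only on $w_1,\dots,w_m$.

**Lemma 3.2.** *For random strengths and all $m,k\ge1$,*

$$\mathbb E\,\Delta_k\le K\big(m^{-4/5}+(k2^{-m})^{1/4}\big).$$

The proof is given in Appendix B.2. The range of $k$ is the best possible, because $W$ has at most $2^m$ atoms and so $\Delta_{2^m}=1$. We follow the Fourier approach of Klartag and Sodin [14], who treat random weights and a single interval. The scale $2^{-m}$ is familiar from random number partitioning [15]. Together, the two results give our main theorem.

**Theorem 3.3 (No gain over ERM below $m$ bits).** *Assume random strengths and let $b\ge1$ be an integer. There is a quantity $\varepsilon_b\ge0$, depending only on $b$ and $w_1,\dots,w_m$, with*

$$\mathbb E\,\varepsilon_b\le K\big(m^{-4/5}+2^{-(m-b)/4}\big),$$

*such that the following holds. For every $w_c>0$, every pipeline of budget at most $b$ has a solution all of whose read-outs $f$ satisfy*

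$$\rho(f)\le\min\{\rho(\mathrm{ERM}),\ w_c/\sigma\}+\varepsilon_b .$$

*For a reweighting pipeline, every solution has this property.*

The proof is given in Appendix B.3. The bound holds for all pipelines at once. In particular, using OOD validation data to select one of many reweighting pipelines does not help.

Suppose that $w_c\le3\lambda$, so that $w_c/\sigma\le3/\sqrt m$. This range includes an invariant piece that is weaker than every spurious piece, and one that is stronger than every spurious piece. Fix a target $\rho_0>0$. By Markov's inequality, there is a constant $j$ such that, for large $m$ and with probability at least $0.99$, no pipeline of budget at most $m-j$ guarantees $\rho\ge\rho_0$.

### 3.2 Pitfalls of ideal assistants

An ERM assistant uses the invariant piece as well as the spurious ones, whereas an ideal assistant would use only the latter. We now grant such an assistant for free. The exact logit of $Y$ given the spurious pieces is $W$. A *$B$-level ideal assistant* partitions $\mathbb R$ into $B$ intervals and reports the index $h_0$ of the one containing $W$. All later models, objectives and read-outs may use $h_0$, and it is not charged to the budget. The Bayes classifier on the spurious subgraph, $\operatorname{sign}W$, has $B=2$.

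**Theorem 3.4.** *Let $b\ge1$ be an integer. Given any $B$-level ideal assistant, every pipeline of budget at most $b$ has a solution all of whose read-outs satisfy*

$$\rho(f)\le B\,w_c/\sigma+2\Delta_{B2^{b+1}} .$$

*For a reweighting pipeline, every solution has this property. For random strengths, the last term has expectation at most $K\big(m^{-4/5}+(B2^{b-m})^{1/4}\big)$.*

The proof is given in Appendix B.4. For random strengths, $w_c\le3\lambda$ and $b\le m/2$, guaranteeing a constant $\rho$ therefore requires $B=\Omega(\sqrt m)$ levels.

### 3.3 Consequences for GALA

GALA samples graphs according to their labels and assistant predictions [1, Algorithm 1]. It then computes its loss from extracted subgraphs of size at most $s_c$, which we measure in edges. Once the classifier and embedding are optimized, this loss is a function of the joint law of the label, the assistant's prediction and the isomorphism type of the extracted subgraph. This remains true with upsampling and one-sided sampling.

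The only further constraint is that the output must be a subgraph of $G$. Take graphs without attributes and a base graph containing a clique on $2s_c$ vertices. Every edge set of size at most $s_c$ then has a copy in $G$, so the constraint excludes no type. For example, hang houses and hexagons along a path with such a clique at one end, and let $s_c=6$. The number of types depends only on $s_c$, so the budget is constant. Theorems 3.3 and 3.4 now give the following.

**Corollary 3.5.** *Fix $s_c$ and a base graph as above. Assume random strengths and $w_c\le3\lambda$. Let the assistant be either $\operatorname{sign}L$ or $\operatorname{sign}W$. If the GALA objective attains its optimum over unrestricted randomized featurizers, then it has an optimal featurizer on which the best classifier has expected test accuracy $\frac12+O(m^{-1/2})$.*

The guarantee in [1, Theorem 4.1] carries an additional hypothesis on the split. Corollary 3.5 shows that its conclusion does not follow from the two variation assumptions together with either of these assistants.

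## 4 Learning Invariant Predictors with Enough Assistants

We now show that both lower bounds are tight.

### 4.1 Learning with $m$ assistants

**Assumption 4.1 (Subset-sum consistency).** There is no $\tau\in\{-1,0,1\}^m$ with $w_c=\sum_i\tau_iw_i$.

For $m=1$, this says $w_c\ne w_1$. Equivalently, $H(C\mid Y)\ne H(S_1\mid Y)$, which is variation consistency for the pooled law. For any spurious strengths, the assumption excludes only finitely many values of $w_c$.

**Theorem 4.2.** *Let $w_c,w_1,\dots,w_m$ be any positive numbers.*

*(i) If Assumption 4.1 holds, there is a reweighting pipeline with $m$ assistants whose final classifier equals $C$ in every solution. The first assistant is plain ERM. The later weights are chosen for the instance, and depend on a sample only through which earlier assistants classify it correctly.*

*(ii) If Assumption 4.1 fails, every pipeline of any finite budget has a solution each of whose read-outs has accuracy at most $\frac12$ in some environment with $\beta_1,\dots,\beta_m\in\{0,1\}$.*

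The proof is given in Appendix B.5. Part (i) uses $m+1$ bits, so it matches Theorem 3.3 up to an additive constant. Some knowledge of the instance is unavoidable, because relabeling which piece is invariant leaves the pooled law unchanged [1, 2].

Part (ii) already applies to three pieces. Give the invariant piece accuracy $3/4$ and the spurious pieces accuracies $4/5$ and $12/13$. Both assumptions of [1] can then be met, but $w_c=\log3=\log12-\log4$.

### 4.2 Learning with confidence levels

The next statement is a quantitative form of the stratification idea of [7].

**Proposition 4.3.** *For any positive strengths and any $B\ge3$, there are a $B$-level ideal assistant and a single reweighting stage, both chosen for the instance, whose every solution $f$ satisfies*

$$\rho(f)\ge1-4\exp\!\Big(-\frac{(B-2)^2w_c^2}{2\sigma^2}\Big).$$

The proof is given in Appendix B.6. Table 1 collects the bounds.

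*Table 1: Cost of guaranteeing $\rho\ge0.9$ with probability $0.99$, for random strengths, fixed $w_c/\lambda\in(0,3]$ and large $m$.*

| Source of the partition | Necessary | Sufficient |
|---|---|---|
| Learned assistants | $m-O(1)$ bits | $m+1$ bits |
| Ideal assistant, then a bounded budget | $\Omega(\sqrt m)$ levels | $O(\sqrt m)$ levels |

## 5 Conclusions

One assistant can suffice on two-piece graphs because the ERM logit takes only four values, and variation consistency keeps them distinct. With $m$ spurious pieces of comparable random strength, the same mechanism needs $m+O(1)$ bits. Well below that budget, no objective based on labels and model outputs can guarantee a non-vanishing gain over ERM. A better guarantee must use something outside Definition 2.2, such as a restricted model class, interventions on the graphs, or a spurious-only assistant with many confidence levels.

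## References

[1] Y. Chen, Y. Bian, K. Zhou, B. Xie, B. Han, J. Cheng. Does invariant graph learning via environment augmentation learn invariance? NeurIPS, 2023.

[2] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

[3] E. Z. Liu et al. Just train twice: Improving group robustness without training group information. ICML, 2021.

[4] M. Zhang et al. Correct-N-Contrast: A contrastive approach for improving robustness to spurious correlations. ICML, 2022.

[5] E. Creager, J.-H. Jacobsen, R. Zemel. Environment inference for invariant learning. ICML, 2021.

[6] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

[7] Y. Chen, R. Xiong, Z. Ma, Y. Lan. When does group invariant learning survive spurious correlations? NeurIPS, 2022.

[8] C. Zhou, X. Ma, P. Michel, G. Neubig. Examining and combating spurious features under distribution shift. ICML, 2021.

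[9] Z. Li et al. A Whac-A-Mole dilemma: Shortcuts come in multiples where mitigating one amplifies others. CVPR, 2023.

[10] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[11] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

[12] O. Candogan, P. Strack. Optimal disclosure of information to privately informed agents. arXiv:2101.10431.

[13] J. N. Tsitsiklis. Extremal properties of likelihood-ratio quantizers. IEEE Transactions on Communications, 1993.

[14] B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. arXiv:1002.3970.

[15] C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. Random Structures & Algorithms, 2001.

## Appendix A Limitations and Future Directions

Our lower bounds concern population objectives over unrestricted models with binary labels. For a general objective, they exhibit one bad optimum. This rules out a guarantee for all optima, but an architecture or optimizer may still favor a better one. Clustering of hidden representations, real-valued edge masks and recombination of graphs fall outside Definition 2.2.

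Some genericity of the strengths is needed in Theorem 3.3. If all $w_i$ are equal, then $L$ takes $O(m)$ values, and under Assumption 4.1 the construction of Appendix B.5 needs only $O(\log m)$ assistants. For random strengths, that construction uses very fine thresholds. It establishes tightness and is not a practical algorithm. Finite-sample and multiclass versions remain open.

## Appendix B Proofs for Theorems and Propositions

Every graph has positive training probability. Hence a combination of a graph and model outputs that has training probability zero occurs in no environment, and we ignore such combinations.

### B.1 Proof of Proposition 3.1

**Lemma B.1.** *Let $H$ be a finite-valued output of a kernel applied to $G$, and let $h\in\{1,\dots,q\}$ be the output of a kernel applied to $(G,H)$. There is a kernel applied to $(L,H)$ whose output $\tilde h$ has two properties:*

*(a) $(Y,H,\tilde h)$ and $(Y,H,h)$ have the same training law.*

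*(b) For each value $a$, on the event $H=a$, the output $\tilde h$ has $2(q-1)$ cuts.*

*Proof.* Fix $a$. Let $p_l=P(L=l,H=a)$, and let $l$ range over the finitely many values with $p_l>0$. Consider the linear program that minimizes $\sum_{l,z}z\,\eta(l)^2x_{lz}$ over $x\ge0$, subject to

$$\sum_zx_{lz}=p_l,\qquad\sum_lx_{lz}=P(H=a,h=z),\qquad\sum_l\eta(l)x_{lz}=P(Y=1,H=a,h=z)$$

for all $l$ and $z$. Since $P(Y=1\mid G,H,h)=\eta(L)$, the point $x_{lz}=P(L=l,H=a,h=z)$ is feasible. The feasible set is compact, so an optimum $x$ exists.

On input $(l,a)$, let $\tilde h=z$ with probability $x_{lz}/p_l$. The last two families of constraints give (a).

By duality and complementary slackness, there are reals $u_z,v_z,r_l$ such that the parabolas

$$R_z(s)=zs^2+u_zs+v_z$$

satisfy $R_z(\eta(l))\ge r_l$, with equality whenever $x_{lz}>0$. Thus $\tilde h$ always minimizes $R_z(\eta(L))$ over $z$.

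Call $s$ a *tie* of $R_1,\dots,R_z$ if their minimum at $s$ is attained more than once. For $z\ge2$, the function

$$R_z-\min_{j<z}R_j=\max_{j<z}(R_z-R_j)$$

is a finite maximum of strictly convex functions. It is therefore strictly convex and has at most two zeros. A tie of $R_1,\dots,R_z$ is either one of these zeros or a tie of $R_1,\dots,R_{z-1}$. By induction, $R_1,\dots,R_q$ have at most $2(q-1)$ ties.

On each interval without ties, the minimizing index is unique, and by continuity it is constant. As $\eta$ is strictly increasing, (b) follows. ∎

We build the solution stage by stage. At stage $t$, take any minimizer of $\Psi_t$ given the models already built, and apply Lemma B.1 with $H=h_{<t}$. By (a), the new model is also a minimizer.

Let $Q_t=q_1\cdots q_t$ and $Q_0=1$. Stage $t$ has at most $Q_{t-1}$ histories, so it contributes at most $2(q_t-1)Q_{t-1}=2(Q_t-Q_{t-1})$ cut points. The total is at most $2(Q-1)$. On an interval that avoids all these points, induction on $t$ shows that the transcript is constant. Every kernel uses $G$ only through $L$.

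Now consider a reweighting stage, with input $G$ and history $a$. Predicting $-1$ costs $\omega_t(1,a)\eta(L)$, and predicting $+1$ costs $\omega_t(-1,a)(1-\eta(L))$. Every minimizer therefore satisfies

$$h_t=\operatorname{sign}\big(L-\theta_t(a)\big)\quad\text{whenever}\quad L\ne\theta_t(a):=\log\frac{\omega_t(-1,a)}{\omega_t(1,a)}.\tag{1}$$

There are at most $\sum_t2^{t-1}=Q-1$ thresholds, and they serve as the cuts. ∎

### B.2 Proof of Lemma 3.2

Rescaling all weights does not change $\Delta_k$, so let $\lambda=1$. Then $m\le\sigma^2\le4m$. Since $\Delta_k\le1$, we may assume that $m\ge2$ and $\kappa:=k2^{-m}\le1$. Put

$$x=\kappa^{-5/7},\qquad\delta=x\,2^{-m}\sqrt m .$$

As $\kappa\ge2^{-m}$, we have $\delta\le\sqrt m$. Let $U$ be uniform on $[-\delta,\delta]$ and independent of everything else. For fixed weights, let $p$ be the density of $W+U$ under $P_{\rm te}$, and let $g$ be the density of $\sigma N+U$.

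**Step 1: smoothing.** Let $J$ be a union of at most $k$ intervals, and let $\Gamma$ be the closed $\delta$-neighborhood of their endpoints. Its length is at most $4k\delta$. Since $g\le1/(2\sqrt m)$, we have $\int_\Gamma g\le2\kappa x$.

For any real $v$, the inequality $\mathbf 1_J(v)\ne\mathbf 1_J(v+U)$ implies $v+U\in\Gamma$. Hence

$$|P_{\rm te}(W\in J)-\Pr(\sigma N\in J)|\le\int_\Gamma p+\|p-g\|_1+\int_\Gamma g .$$

Using $\int_\Gamma p\le\int_\Gamma g+\|p-g\|_1$, we obtain

$$\Delta_k\le2\|p-g\|_1+4\kappa x.\tag{2}$$

**Step 2: an $L^2$ bound.** Let $\phi(t)=\prod_i\cos(w_it)$. By Plancherel's identity,

$$2\pi\|p-g\|_2^2=\int_{\mathbb R}\big(\phi(t)-e^{-\sigma^2t^2/2}\big)^2\,\frac{\sin^2(\delta t)}{(\delta t)^2}\,dt .$$

For $|y|\le1$, we have $0\le\cos y\le e^{-y^2/2}\le\cos y+y^4/8$. For $|t|\le\frac12$, replacing one factor at a time therefore gives

$$|\phi(t)-e^{-\sigma^2t^2/2}|\le2m\,t^4e^{-(m-1)t^2/2}.$$

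This range contributes at most $Km^{-5/2}$ to the integral.

For $|t|>\frac12$, bound the squared difference by $2\phi(t)^2+2e^{-mt^2}$. The second term contributes at most $Ke^{-m/4}$. For the first, independence of the weights gives

$$\mathbb E\,\phi(t)^2=\Big(\frac{1+\mathbb E\cos(2w_1t)}2\Big)^m=2^{-m}\Big(1+\frac{\cos(3t)\sin t}{t}\Big)^m .$$

If $\frac12<|t|\le m$, then $|\sin t/t|\le0.96$, so this is at most $0.98^m$. If $|t|>m$, it is at most $2^{-m}(1+1/m)^m\le e\,2^{-m}$. Finally, $\int\sin^2(\delta t)/(\delta t)^2\,dt=\pi/\delta$. Adding the three ranges,

$$\mathbb E\|p-g\|_2^2\le K\big(m^{-5/2}+2^{-m}/\delta\big)=Km^{-1/2}\big(m^{-2}+x^{-1}\big).$$

With $A=m^{-1}+x^{-1/2}$, it follows that $\mathbb E\|p-g\|_2\le Km^{-1/4}A$.

**Step 3: from $L^2$ to $L^1$.** Both $p$ and $g$ have mean zero and variance at most $5m$. For $R>0$, apply Cauchy–Schwarz on $[-R\sqrt m,R\sqrt m]$ and Chebyshev's inequality outside it:

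$$\|p-g\|_1\le(2R\sqrt m)^{1/2}\|p-g\|_2+10R^{-2}.$$

Taking $R=A^{-2/5}$ gives

$$\mathbb E\|p-g\|_1\le KA^{4/5}\le K(m^{-4/5}+x^{-2/5}).$$

Since $x^{-2/5}=\kappa x=\kappa^{2/7}\le\kappa^{1/4}$, the lemma follows from (2). ∎

### B.3 Proof of Theorem 3.3

Take the solution of Proposition 3.1, or any solution in the reweighting case. A read-out $f$ has $2(Q-1)$ cuts. Let $J$ be the union of the open intervals between cuts on which $f=1$, and let $\bar J$ be $J$ together with all cut points. Each of these sets is a union of at most $2Q-1$ intervals. Put $k=2^{b+1}\ge2Q$.

Whatever $f$ does at the cuts, $L\in J$ implies $f=1$, and $f=1$ implies $L\in\bar J$. Under $P_{\rm te}$, the variables $W$ and $C$ are independent. Therefore

$$\begin{aligned}\rho(f)&\le P_{\rm te}(W+w_c\in\bar J)-P_{\rm te}(W-w_c\in J)\\&\le\Pr(\sigma N+w_c\in J)-\Pr(\sigma N-w_c\in J)+2\Delta_k\\&\le\Pr(|\sigma N|<w_c)+2\Delta_k .\end{aligned}$$

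The second line uses that $\bar J\setminus J$ is finite. The third holds because the density of $\sigma N+w_c$ exceeds that of $\sigma N-w_c$ exactly on $(0,\infty)$.

We have $\Pr(|\sigma N|<w_c)\le w_c/\sigma$. Moreover, however ERM breaks ties,

$$\rho(\mathrm{ERM})\ge P_{\rm te}(W>-w_c)-P_{\rm te}(W\ge w_c)=P_{\rm te}(|W|<w_c)\ge\Pr(|\sigma N|<w_c)-\Delta_k .$$

So the claim holds with $\varepsilon_b=3\Delta_{2^{b+1}}$, whose expectation is bounded by Lemma 3.2. ∎

### B.4 Proof of Theorem 3.4

Let $I_1,\dots,I_B$ be the intervals of the ideal assistant. Repeat Appendix B.1 with $h_0$ included in every history. On each event $h_0=a$, the transcript then has $2(Q-1)$ cuts. In the reweighting case, this holds for every solution by (1). Define $J_a$ and $\bar J_a$ on this event as in Appendix B.3. Then

$$\rho(f)\le P_{\rm te}\Big(W\in\bigcup_a\big(I_a\cap(\bar J_a-w_c)\big)\Big)-P_{\rm te}\Big(W\in\bigcup_a\big(I_a\cap(J_a+w_c)\big)\Big).$$

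Both sets are unions of at most $B2^{b+1}$ intervals. Let $g_a$ be the density of $\sigma N$ multiplied by $\mathbf 1_{I_a}$. Replacing $W$ by $\sigma N$ gives

$$\rho(f)\le\sum_a\int_{J_a}\big(g_a(l-w_c)-g_a(l+w_c)\big)\,dl+2\Delta_{B2^{b+1}} .$$

For $s>0$, the set $E_s=\{g_a>s\}$ is an interval, and it is empty when $s\ge1/(\sigma\sqrt{2\pi})$. The set $(E_s+w_c)\setminus(E_s-w_c)$ has length at most $2w_c$. Writing $g_a=\int_0^\infty\mathbf 1_{E_s}\,ds$, we see that each summand is at most $2w_c/(\sigma\sqrt{2\pi})\le w_c/\sigma$. This proves the inequality, and Lemma 3.2 gives the bound on the expectation. ∎

### B.5 Proof of Theorem 4.2

Two graphs with bits $(1,z)$ and $(-1,z')$ have the same logit exactly when $w_c=\sum_iw_i(z_i'-z_i)/2$. The vectors $(z'-z)/2$ range over all of $\{-1,0,1\}^m$. Thus Assumption 4.1 holds if and only if $C$ is a function of $L$.

**(i)** Write $C=\chi(L)$. Negating all bits shows that $\chi$ is odd, so $L$ never vanishes. Let $l_1<\dots<l_n$ be the positive values of $L$. Then $n\le2^m$ and $\chi(l_n)=1$.

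Call $(j,j+1)$ a *descent* if $\chi(l_j)=1$ and $\chi(l_{j+1})=-1$. Descents are disjoint, and none contains $n$. There are thus at most $\lfloor(2^m-1)/2\rfloor=2^{m-1}-1$ of them. Cutting the list at each descent leaves at most $2^{m-1}$ blocks, and $\chi$ is nondecreasing on each block.

We now choose thresholds $\theta_t(a)$ outside the range of $L$.

- Stage $1$ uses the threshold $0$, which is plain ERM.
- If $h_1=1$, stages $2,\dots,m$ locate the block of $L$ by binary search. Stage $m+1$ then outputs $\chi(L)$, which is a threshold function on that block.
- If $h_1=-1$, we use $\theta_t(a)=-\theta_t(-a)$.

Negating $L$ negates the whole transcript, so $h_{m+1}=\chi(L)=C$ on every graph.

To realize these thresholds, set $\omega_1=1$ and, for $t\ge2$,

$$\omega_t(y,a)=\exp\big(-\theta_t(ya)/2\big).$$

The vector $ya$ records which earlier assistants are correct. Since $\theta_t$ is odd, $\log\big(\omega_t(-1,a)/\omega_t(1,a)\big)=\theta_t(a)$. By (1), every solution uses these thresholds.

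**(ii)** Take the solution of Proposition 3.1. The mean output of a read-out $f$ is then a function $F(L)$. Let $\psi(l)=(F(l)-F(-l))/2$.

For $z\in\{\pm1\}^m$, consider the environment in which $S_i=z_iY$ for all $i$. Let $M(z)$ be the value of $\mathbb E[Yf]$ there, so that the accuracy is $(1+M(z))/2$. With $u=\sum_iw_iz_i$, conditioning on $Y$ gives

$$\begin{aligned}M(z)&=(1-\alpha)\psi(u+w_c)+\alpha\psi(u-w_c),\\M(-z)&=-(1-\alpha)\psi(u-w_c)-\alpha\psi(u+w_c).\end{aligned}$$

As Assumption 4.1 fails, there are $z,z'$ whose sums satisfy $u+w_c=u'-w_c=:l$. Then

$$\begin{aligned}(1-\alpha)M(z)+\alpha M(-z)&=(1-2\alpha)\psi(l),\\\alpha M(z')+(1-\alpha)M(-z')&=-(1-2\alpha)\psi(l).\end{aligned}$$

The sum of these two lines is zero, and all four coefficients on the left are positive. Hence $M\le0$ in at least one of the environments $\pm z,\pm z'$. ∎

### B.6 Proof of Proposition 4.3

Let $r=(B-2)w_c$. Partition $[-r,r)$ into $B-2$ intervals $[\theta_a-w_c,\theta_a+w_c)$, and use the two tails as the remaining levels.

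If $W$ lies in the $a$-th bounded interval, then $L\ge\theta_a$ when $C=1$, and $L<\theta_a$ when $C=-1$. Since $L$ takes finitely many values, a threshold slightly below $\theta_a$ separates these cases strictly. By (1), positive weights $\omega(y,a)$ realize this threshold. Use unit weights on the tails.

Every solution $f$ then equals $C$ whenever $|W|<r$. By Hoeffding's inequality,

$$\rho(f)=1-2P_{\rm te}(f\ne C)\ge1-2P_{\rm te}(|W|\ge r)\ge1-4e^{-r^2/(2\sigma^2)} .$$

This is the claimed bound. ∎
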